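# Certifying the risk of degenerate scenario decisions by synthetic replacement

Claude

*Autonomous unpublished manuscript*

**Abstract:** For consistent decision maps, the complexity yields a distribution-free upper bound on the risk. Under degeneracy, this bound can tend to one while the risk is arbitrarily small. We introduce a different observable: the probability that the decision is retained when a random fraction of the scenarios is replaced by outputs of a simulator. The resulting certificate is valid for every distribution, sample size and simulator. For every consistent map it is, with high probability, at most twice the risk, plus twice the total variation error of the simulator, plus a term that vanishes with the sample size. No simulator needs to be supplied if the distribution has relative entropy at most $B\ge1$ with respect to a known reference. There are then certificates of confidence $1-\beta$ whose expected excess over $2+\gamma$ times the risk, averaged over the sample sizes up to $W$, is $O_\gamma(\sqrt{B\log(1/\beta)/W})$ for $\beta\le1/2$. This order is optimal for $\beta\le10^{-3}$ and $W$ above a constant multiple of $B\log(1/\beta)$. We also show that no factor below $9/8$ is achievable when $\beta=o(N^{-1/2})$, $N$ being the sample size, and that no factor at all is achievable without consistency.

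*Keywords:* Scenario Approach, Degeneracy, Non-Convex Optimization, Risk Certification, Statistical Learning.

## 1. INTRODUCTION AND PROBLEM STATEMENT

In the scenario approach, one sample serves two purposes: it produces a decision, and it certifies the risk that this decision fails on a new case. The certificate rests on the *complexity* $s_N^*$, the size of a smallest subsample that yields the same decision as all $N$ scenarios. In non-degenerate problems, where only one irreducible subsample has this property, $s_N^*/N$ approximates the risk from both sides, Garatti and Campi (2022).

Garatti and Campi (2021) proved that the upper bound survives without non-degeneracy, which opened the theory to non-convex optimization; see also Campi and Garatti (2023) and Garatti and Campi (2025). Related bounds for stable compression are due to Bousquet et al. (2020), Hanneke and Kontorovich (2021) and Berger (2025). Calafiore (2026) determined the exact worst case of complexity-based certificates for rules of LP type.

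Where these bounds are known to be sharp under degeneracy, they are sharp over all problems of a given complexity. They need not be close to the risk of the decision at hand. This paper asks whether some other distribution-free certificate is.

We work in the framework of Garatti and Campi (2021). Scenarios $\delta_1,\delta_2,\dots$ are i.i.d. draws from an unknown probability $\mathbb P$ on a measurable space $\Delta$. Each $\delta$ comes with a set $\mathcal Z_\delta\subseteq\mathcal Z$ of *suitable* decisions. Maps $M_m:\Delta^m\to\mathcal Z$, $m\ge0$, produce decisions $z_m^*=M_m(\delta_1,\dots,\delta_m)$. Suitability and equality of decisions are assumed to be measurable events, and logarithms are natural.

**Assumption 1 (consistency).** For every list of scenarios:

(i) reordering the list does not affect the decision;

(ii) appending scenarios for all of which the decision is suitable does not change the decision;

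(iii) appending scenarios for at least one of which it is unsuitable changes the decision. □

**Definition 1 (risk and certificate).** The risk of $z$ is $V(z)=\mathbb P\{\delta: z\notin\mathcal Z_\delta\}$, and $V_N=V(z_N^*)$. A *level-$\beta$ certificate* is a possibly randomized function $\hat\epsilon_N\in[0,1]$ of $\delta_1,\dots,\delta_N$ such that $\mathbb P^N\{V_N>\hat\epsilon_N\}\le\beta$ for **every** $\mathbb P$. It may depend on the maps $M_m$. □

Theorem 1 of Garatti and Campi (2021) provides a certificate $\epsilon(s_N^*)$, and $\epsilon(k)\ge k/N$ by Campi and Garatti (2023). The next example shows how far this certificate can be from the risk.

**Example 1 (first suitable decision).** List the decisions by increasing cost, and choose the first that is suitable for all scenarios. If there is none, choose a default decision that is suitable for every $\delta$. Such a rule is consistent.

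Let $\delta$ be an infinite string of independent Bernoulli($v$) bits, $0<v<1$, and let $z\in\mathbb N$ be suitable when bit $z$ is zero. Then $V_N=v$ almost surely. We claim that $s_N^*>N-h$ with probability tending to one, where $h=\lceil3v^{-1}\log N\rceil$.

Indeed, $(z_N^*-1)(1-v)^N\ge1/N$ except with probability at most $1/N+(1-v)^N$. Given $z_N^*$, the earlier decisions are independently suitable for a fixed subsample of size $N-h$, each with probability at least
$$(1-v)^{N-h}-(1-v)^N\ge(N^3-1)(1-v)^N .$$
Outside the exceptional event, some subsample of this size therefore reproduces $z_N^*$ with probability at most $2^Ne^{-(N^3-1)/N}$. Smaller subsamples can reproduce it only if one of this size does.

Hence $\epsilon(s_N^*)\to1$ in probability, however small $v$ is. □

In this example, the deleted scenarios were needed only to rule out cheaper decisions. Other scenarios of the same kind would have done as well. This suggests replacing scenarios instead of deleting them.

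**Definition 2 (retention probability).** Fix $p\in(0,1)$ and a probability $\mathbb Q$ on $\Delta$, called the *simulator*. Given $S=(\delta_1,\dots,\delta_N)$, put each index in a set $T$ independently with probability $p$. Obtain $\tilde S$ by replacing the $\delta_i$, $i\in T$, with independent draws from $\mathbb Q$. The retention probability is
$$R=\Pr\big\{M_N(\tilde S)=z_N^*\ \text{ and }\ z_N^*\in\mathcal Z_{\delta_i}\text{ for all }i\in T\ \big|\ S\big\}.\qquad\square$$

The quantity $R$ is observable, since it does not involve $\mathbb P$. The case $T=\emptyset$ gives $R\ge(1-p)^N$. Our first theorem shows that $\log(1/R)/(pN)$ can take over the role of $s_N^*/N$. Let $\rho=\sup_E|\mathbb P(E)-\mathbb Q(E)|$.

**Theorem 1.** For $N\ge1$ and $\beta\in(0,1)$, define
$$\hat\epsilon_N=\min\left\{1,\ \frac{\log(1/R)+\log(1/(\beta p))}{p(1-p)N}\right\}.\tag{1}$$

(a) For arbitrary maps and an arbitrary simulator, $\hat\epsilon_N$ is a level-$\beta$ certificate.

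(b) Under Assumption 1, for every $\mathbb P$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
$$\hat\epsilon_N\le\frac{2(N+1)}{(1-p)^2N}\,(V_N+\rho)+\frac{\log(1/(\beta\eta p))}{p(1-p)N}.\tag{2}$$
□

For instance, let $N\ge2$ and $p=\sqrt{\log(N/(\beta\eta))/N}\le1/2$. Then, with probability at least $1-\beta-\eta$,
$$V_N\ \le\ \hat\epsilon_N\ \le\ 2(V_N+\rho)+12\sqrt{\frac{\log(N/(\beta\eta))}{N}}.\tag{3}$$

The simulator need not be trusted, and $\rho$ need not be known. A poor simulator can make the certificate loose, but cannot invalidate it. With $\mathbb Q=\mathbb P$, (3) is a two-sided statement for all consistent maps, degenerate or not, at each sample size. The certified decision is the one computed from all $N$ scenarios.

On non-degenerate problems the complexity bound can be better. One may take the smaller of the two certificates, each computed at level $\beta/2$.

The probability $R$ can be very small, but it need not be computed. Set $t=\log(1/(1-p))$. Start from $S$ and run a Poisson number of trials, with mean $tN/p\le N/(1-p)$. Each trial proceeds as follows.

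1. Propose to exchange a uniformly chosen entry of the current sample for a draw from $\mathbb Q$.
2. Declare a success if the decision is unchanged and is suitable for both exchanged scenarios. Otherwise declare a failure.
3. After a success, carry out the exchange with probability $p$.

**Proposition 1.** Let $X$ be the number of failures. With $(1-p)^X$ in place of $R$, (1) is still a level-$\beta$ certificate. If Assumption 1 holds and $\mathbb Q=\mathbb P$, this certificate satisfies
$$\mathbb E\hat\epsilon_N\le\frac{2\,\mathbb EV_N}{(1-p)^3}+\frac{\log(1/(\beta p))}{p(1-p)N}.\qquad\square$$

Thus about $N$ calls to the decision map suffice to attain the factor two in expectation.

Theorem 1 leaves the user to supply a simulator. The second theorem builds one from the data. Let $D(\mathbb P\|\mathbb Q_0)$ denote relative entropy and $x_+=\max\{x,0\}$.

**Theorem 2.** Let Assumption 1 hold. Fix a reference probability $\mathbb Q_0$, numbers $\beta\in(0,1)$, $\gamma\in(0,1]$, $B\ge1$, and an integer $W\ge1$. There are level-$\beta$ certificates $\hat\epsilon_1,\dots,\hat\epsilon_W$ such that every $\mathbb P$ with $D(\mathbb P\|\mathbb Q_0)\le B$ satisfies
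$$\frac1W\sum_{N=1}^W\mathbb E\big(\hat\epsilon_N-(2+\gamma)V_N\big)_+\le\frac{520}{\gamma}\sqrt{\frac{B\log(36/(\beta\gamma))}{W}}.\tag{4}$$
□

Validity still holds at every $N$ and for every $\mathbb P$. Only tightness involves the entropy condition and the average over $N$.

If a scenario is stored in $b\ge1$ bits, the uniform $\mathbb Q_0$ and $B=b$ cover all distributions. The right-hand side of (4) is then small once $W\gg b\log(1/\beta)$, whatever the size of the decision space. Learning $\mathbb P$ in total variation would instead require a number of scenarios exponential in $b$. The construction is explicit, but we do not claim that it is computationally efficient.

The rate in (4) cannot be improved, even by allowing a larger constant factor.

**Theorem 3.** Let $\kappa\ge1$ be an integer, $\beta\le10^{-3}$, $B\ge1$ and $W\ge200\kappa^2B\log(1/\beta)$. There are a finite $\Delta$, a reference $\mathbb Q_0$ and a first-suitable-decision rule with the following property. For any level-$\beta$ certificates, some $\mathbb P$ with $D(\mathbb P\|\mathbb Q_0)\le B$ satisfies
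$$\frac1W\sum_{N=1}^W\mathbb E(\hat\epsilon_N-\kappa V_N)_+\ge\frac1{2000\,\kappa}\sqrt{\frac{B\log(1/\beta)}{W}}.\qquad\square$$

Taking $B$ as large as permitted shows that some restriction on $\mathbb P$ is necessary. Remark 1 in Section 4 shows that the average over $N$ is necessary too.

The last theorem gives two limits that persist with a perfect simulator. Its certificates may be designed with full knowledge of the distribution $\mathbb Q$ under which they are evaluated.

**Theorem 4.**

(a) Let $c<9/8$ and $\beta_N=o(N^{-1/2})$. There are a distribution $\mathbb Q$ and, for each $N$, consistent maps such that $V_N=2/3$ almost surely under $\mathbb Q$, while any level-$\beta_N$ certificates satisfy $\mathbb Q^N\{\hat\epsilon_N\le cV_N\}\to0$.

(b) Let $\alpha\in(0,1)$. There are a distribution $\mathbb Q$ and maps satisfying (i) and (iii), whose decisions are suitable for all the observed scenarios, with the following property. For every $N\ge1$, $V_N=\alpha$ almost surely under $\mathbb Q$, while every level-$\beta$ certificate satisfies $\mathbb Q^N\{\hat\epsilon_N<1\}\le\beta(2+\log(1/\beta))$. □

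So property (ii) is what makes tight certification possible, and under degeneracy a constant factor must be paid. For $\beta_N=o(N^{-1/2})$ with $\log(1/\beta_N)=o(N)$, the best factor lies between $9/8$ and $2$. We have not determined it.

Several ingredients have precedents.

- Theorem 1(a) is an Occam argument, Blumer et al. (1987), with a data-dependent prior. Dziugaite et al. (2021) study such priors. Angelopoulos et al. (2023) use untrusted synthetic information to sharpen valid inference in another setting.
- The key to Theorem 1(b) is Lemma 2 below. It uses a pooling argument in the spirit of the sampling lemma of Gärtner and Welzl (2001). It can be read as a pointwise relative of the bound on noise stability by total influence, O'Donnell (2014); see Keevash et al. (2024) for related structure theorems.
- Haghifam et al. (2022) characterize the expected risk of interpolating algorithms through an information quantity that depends on the unknown distribution.
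- The simulator of Theorem 2 is built by multiplicative weights, as in Hardt and Rothblum (2010).
- Gastpar et al. (2024) ask which algorithms have tight generalization bounds, and give stability conditions and impossibility results. Our lower bounds plant a distinguished hypothesis in a similar way. Feldman et al. (2026a,b) study point estimation of probabilities of data-dependent events, the latter also by multiplicative weights. Here the upper bound must remain valid for every distribution, at arbitrarily high confidence.

The remaining sections contain the proofs.

## 2. PROOF OF THEOREM 1 AND PROPOSITION 1

The two parts of the theorem follow from two moment inequalities that bound $R$ from opposite sides.

**Lemma 1.** For arbitrary maps, $\mathbb P$ and $\mathbb Q$, we have $\mathbb E\big[R\,e^{p(1-p)NV_N}\big]\le1/p$.

*Proof.* Write $\tilde z=M_N(\tilde S)$. Given $T$ and $\tilde S$, the removed scenarios are i.i.d. with law $\mathbb P$. Hence, for $v\in[0,1]$,
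$$\mathbb E[R\,\mathbf 1_{V_N>v}]\le\Pr\{V(\tilde z)>v,\ \tilde z\in\mathcal Z_{\delta_i}\ \forall i\in T\}\le\mathbb E(1-v)^{|T|}=(1-pv)^N\le e^{-pNv}.$$
Put $\lambda=p(1-p)N$. Since $e^{\lambda V_N}=1+\int_0^1\lambda e^{\lambda v}\mathbf 1_{V_N>v}\,dv$ and $R\le1$,
$$\mathbb E[Re^{\lambda V_N}]\le1+\lambda\int_0^\infty e^{-p^2Nv}\,dv=\frac1p.\qquad\square$$

If $V_N>\hat\epsilon_N$, then $Re^{\lambda V_N}>1/(\beta p)$. Markov's inequality proves part (a).

For part (b), let $w=\min\{1,d\mathbb Q/d\mathbb P\}$, where the derivative is that of the absolutely continuous part of $\mathbb Q$. Then $w\,d\mathbb P\le d\mathbb Q$ and $\int w\,d\mathbb P=1-\rho$. Define
$$U=1-\int w(\delta)\,\mathbf 1\{z_N^*\in\mathcal Z_\delta\}\,d\mathbb P(\delta),\qquad\theta=\frac p{1-p}.$$
We have $U\le V_N+\rho$, and $U=V_N$ when $\mathbb Q=\mathbb P$.

**Lemma 2.** If the maps satisfy (i) and (ii), then
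$$\mathbb E\left[\frac{(1+\theta U)^{-2(N+1)}}{R}\right]\le1.\tag{5}$$

*Proof.* We realize a sample and its replacement as two independent selections from one pool. Let $K$ have the negative binomial law
$$\Pr\{K=k\}=\binom{N+k}k(1-p)^{N+1}p^k,\qquad k\ge0.$$
Draw a pool of $N+K$ i.i.d. scenarios from $\mathbb P$. Independently of their values, draw two independent uniform $N$-subsets $A,A'$ of $\{1,\dots,N+K\}$. Denote the corresponding samples and decisions by $S_A,S_{A'}$ and $z_A,z_{A'}$. By (i), the decision, $U$ and $R$ do not depend on how a sample is ordered.

Given $K=k$, the probability that $|A\setminus A'|=i$ is $\binom Ni\binom ki/\binom{N+k}k$. Therefore
$$\Pr\{|A\setminus A'|=i\}=(1-p)^{N+1}\binom Ni\sum_{k\ge i}\binom kip^k=\binom Nip^i(1-p)^{N-i}.\tag{6}$$
By symmetry, $S_{A'}$ is thus obtained from $S_A$, up to order, by replacing each entry independently with probability $p$ by a fresh draw from $\mathbb P$.

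Let $g\ge0$ be a bounded symmetric function of $N$ scenarios, and set
$$Y_A=g(S_A)\prod_{i\notin A}w(\delta_i)\,\mathbf 1\{z_A\in\mathcal Z_{\delta_i}\},$$
where the product runs over the rest of the pool. Integrate first over these $K$ scenarios and then over $K$. This gives
$$\mathbb EY_A=\mathbb E[g\,(1-U)^K]=\mathbb E[g\varphi],\qquad\varphi:=\left(\frac{1-p}{1-p(1-U)}\right)^{N+1}=(1+\theta U)^{-(N+1)}.$$
Given the pool, $Y_A$ and $Y_{A'}$ are i.i.d. By Jensen's inequality,
$$(\mathbb E[g\varphi])^2\le\mathbb E[Y_AY_{A'}].\tag{7}$$

Consistency now enters. If $Y_AY_{A'}\ne0$, then (i) and (ii) show that both $z_A$ and $z_{A'}$ equal the decision computed from the whole pool. Consequently,
$$Y_AY_{A'}\le g(S_A)\,g(S_{A'})\,G,\qquad G:=\mathbf 1\{z_A=z_{A'}\}\prod_{i\in A\triangle A'}w(\delta_i)\,\mathbf 1\{z_A\in\mathcal Z_{\delta_i}\}.$$
The variable $G$ is symmetric in $A$ and $A'$. The inequality $2xy\le x^2+y^2$ therefore gives $\mathbb E[Y_AY_{A'}]\le\mathbb E[g(S_A)^2G]$.

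In $G$, drop the weights $w$ of the removed scenarios and the suitability indicators of the inserted ones. For the inserted scenarios, use $w\,d\mathbb P\le d\mathbb Q$. By (6), this yields $\mathbb E[G\mid S_A]\le R(S_A)$. Together with (7),
$$(\mathbb E[g\varphi])^2\le\mathbb E[g^2R].$$
Take $g=\varphi/R$, which is bounded by $(1-p)^{-N}$. The last display becomes $(\mathbb E[\varphi^2/R])^2\le\mathbb E[\varphi^2/R]$, which is (5). □

By (5) and Markov's inequality, with probability at least $1-\eta$,
$$\log(1/R)\le2(N+1)\theta\,(V_N+\rho)+\log(1/\eta).$$
Substituting in (1) proves (2).

To obtain (3), note that its upper bound is trivial unless $V_N+\rho\le1/2$. The stated choice of $p$ satisfies $1/N\le p\le1/2$. The coefficient of $V_N+\rho$ in (2) is then at most $(1+p)(2+12p)\le2+20p$, and the last term is at most $2p$. □

*Proof of Proposition 1.* Mark every trial as *live*, independently with probability $p$, and let the walk carry out the successful live trials. The marks of failed trials have no effect on the walk. Given the walk, $(1-p)^X$ is therefore the probability that no failed trial is live.

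The numbers of live trials at the $N$ positions are independent Poisson($t$) variables, and $1-e^{-t}=p$. Carrying out all live trials thus produces $\tilde S$ as in Definition 2. If no failed trial is live, the walk ends at this $\tilde S$, the decision has never changed, and it is suitable for every removed scenario. Hence $\mathbb E[(1-p)^X\mid S]\le R$. Lemma 1 then holds with $(1-p)^X$ in place of $R$, and validity follows as before.

Suppose now that $\mathbb Q=\mathbb P$. Success is symmetric in the two exchanged scenarios, so every trial preserves the law $\mathbb P^N$ of the current sample. By (i) and (ii), a trial succeeds whenever each of the two exchanged scenarios is suitable for the decision computed without it. A trial therefore fails with probability at most $2\mathbb EV_N$, and
$$\mathbb E\log(1-p)^{-X}=t\,\mathbb EX\le\frac{2t^2N}{p}\,\mathbb EV_N.$$
The claim follows from (1) and $t\le p/(1-p)$. □

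## 3. PROOF OF THEOREM 2

We apply Theorem 1 to the most recent scenarios only. Whenever the data appear to contradict (5), the simulator is corrected. Relative entropy limits the total amount of correction.

Set
$$p=\frac\gamma9,\qquad\theta=\frac p{1-p},\qquad\Lambda=\log\frac4{\beta p},\qquad J=\left\lceil\sqrt{W\Lambda/B}\right\rceil,\qquad L=3J+2.$$

**The certificates.** For $N<J$, let $\hat\epsilon_N=1$. For $N\ge J$, we shall define a simulator $\mathbb Q_N$ that depends only on $\delta_1,\dots,\delta_{N-J}$. Freeze these scenarios, and regard the decision as a function of the last $J$. Freezing an initial list preserves (i) and (ii).

Let $R_N$ be the retention probability of this map with simulator $\mathbb Q_N$. Define $\hat\epsilon_N$ by (1), with $R_N$ and $J$ in place of $R$ and $N$. Theorem 1(a), applied conditionally on the frozen scenarios, shows that $\hat\epsilon_N$ is a level-$\beta$ certificate.

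**The simulators.** Put $\mathbb Q_N=\mathbb Q_0$ for $J\le N<J+L$. We next define $\mathbb Q_{N+L}$ from $\mathbb Q_N$.

Write $x_i=\delta_{N-J+i}$ for $i=1,\dots,L$. Let $X_N$ count the scenarios among $x_{J+1},\dots,x_L$ for which $z_N^*$ is unsuitable. There are $2(J+1)$ scenarios in this list. With the frozen scenarios held fixed, consider
$$F_N(x_1,\dots,x_L)=\frac{(1-\theta)^{X_N}}{R_N}.$$
Suppose for a moment that the $x_i$ were drawn from $\mathbb Q_N$, and let $V'$ be the risk of $z_N^*$ under $\mathbb Q_N$. Integrating out the last $2(J+1)$ variables replaces the numerator by
$$(1-\theta V')^{2(J+1)}\le(1+\theta V')^{-2(J+1)}.$$
Lemma 2, with both distributions equal to $\mathbb Q_N$, now gives $\int F_N\,d\mathbb Q_N^L\le1$.

For $0\le i\le L$, let $H_i(x_1,\dots,x_i)$ be the integral of $1+F_N$ over its last $L-i$ arguments with respect to $\mathbb Q_N^{L-i}$. Then
$$H_0\le2,\qquad H_L=1+F_N,\qquad 1\le H_i\le1+(1-p)^{-J}.$$
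Using the actual scenarios $x_i$, define
$$\ell_i(\delta)=\frac{H_i(x_1,\dots,x_{i-1},\delta)}{H_{i-1}(x_1,\dots,x_{i-1})},\qquad d\mathbb Q_{N+L}=\Big(\frac1L\sum_{i=1}^L\ell_i\Big)\,d\mathbb Q_N.$$
Each $\ell_i$ integrates to one under $\mathbb Q_N$, so $\mathbb Q_{N+L}$ is a probability. It depends only on scenarios of index less than $N+L-J$, as required.

**The entropy budget.** Let $D(\mathbb P\|\mathbb Q_0)\le B$. All the density ratios above are bounded away from zero and infinity, so all the relative entropies below are finite. By concavity of the logarithm,
$$D(\mathbb P\|\mathbb Q_N)-D(\mathbb P\|\mathbb Q_{N+L})\ge\frac1L\sum_{i=1}^L\int\log\ell_i\,d\mathbb P.$$
The scenario $x_i$ has law $\mathbb P$ and is independent of the function $\ell_i$. The expectation of the $i$-th integral is therefore $\mathbb E\log\ell_i(x_i)$. These terms telescope, giving
$$\mathbb E\big[D(\mathbb P\|\mathbb Q_N)-D(\mathbb P\|\mathbb Q_{N+L})\big]\ge\frac{\mathbb E\log(1+F_N)-\log2}{L}.$$
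Sum over $J\le N\le W$. Within each of the $L$ residue classes modulo $L$, the left-hand side telescopes to at most $B$. Hence
$$\sum_{N=J}^W\mathbb E(\log F_N)_+\le W\log2+L^2B.\tag{8}$$

**Comparison with the true risk.** Put $\tau=\log(1/(1-\theta))$, so that $\log(1/R_N)=\log F_N+\tau X_N$. Given $\delta_1,\dots,\delta_N$, the variable $X_N$ is binomial with parameters $2(J+1)$ and $V_N$. Since $e^\tau-1=p/(1-2p)$,
$$\mathbb E\,e^{\tau X_N-\mu_N}\le1,\qquad\mu_N:=\frac{2(J+1)p}{1-2p}\,V_N.$$
The inequality $x_+\le\log(1+e^x)$ and Jensen's inequality give $\mathbb E(\tau X_N-\mu_N)_+\le\log2$. Combining this with (8) and the definition of $\hat\epsilon_N$, we obtain
$$\sum_{N=J}^W\mathbb E(\hat\epsilon_N-\kappa_JV_N)_+\le\frac{W\Lambda+L^2B}{p(1-p)J},\qquad\kappa_J:=\frac{2(J+1)}{J(1-p)(1-2p)}.\tag{9}$$

It remains to collect constants. We have $\kappa_J\le2+\gamma+3/J$ and $L\le5J$. By (9), the left-hand side of (4) is at most
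$$\frac{J-1}W+\frac3J+\frac{81}{8\gamma}\Big(\frac\Lambda J+\frac{25JB}W\Big).$$
Let $u=\sqrt{B\Lambda/W}$. We may assume $u\le1$, since otherwise (4) is trivial. As $B\ge1$ and $\Lambda>3$, each of $(J-1)/W$, $3/J$ and $\Lambda/J$ is at most $u$, and $JB/W\le2u$. The total is at most $520u/\gamma$. Finally, $\Lambda=\log(36/(\beta\gamma))$, which proves (4). □

## 4. PROOF OF THEOREM 3

The rule passes through successive stages as $N$ grows. Each stage contains a planted decision of low risk. For a while, the data cannot distinguish it from a decision that is suitable by chance.

Set
$$\Lambda=\log\frac1{16\beta},\qquad d=\left\lceil\sqrt{W\Lambda/B}\right\rceil,\qquad a=\frac\Lambda{2d},\qquad v=\frac a{2\kappa},\qquad n=\left\lfloor\frac W{7\kappa d}\right\rfloor.$$
The hypotheses imply
$$\Lambda\ge\max\{4,\tfrac12\log(1/\beta)\},\qquad d\le2\sqrt{W\Lambda/B},\qquad a\le\tfrac12,\qquad n\ge\frac W{14\kappa d}.$$
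For $j=1,\dots,n$, let
$$n_j=7\kappa dj,\qquad m_j=\lceil(1-v)^{-n_j}\rceil,\qquad k_j=\lceil(1-a)^{-(n_j-d)}\rceil.$$

A scenario consists of bits $\xi_{j,i}$, $i\le m_j$, and $\omega_{j,y}$, $y\le k_j$. Under $\mathbb Q_0$ the bits are independent, the $\xi$'s being Bernoulli($v$) and the $\omega$'s Bernoulli($a$). The decisions are the triples $(j,i,y)$ in lexicographic order, followed by the default. A triple is suitable when $\xi_{j,i}=\omega_{j,y}=0$, and the rule selects the first decision suitable for all scenarios.

For $\mathbf y=(y_1,\dots,y_n)$, obtain $\mathbb P_{\mathbf y}$ from $\mathbb Q_0$ by setting every $\omega_{j,y_j}$ to zero. Then
$$D(\mathbb P_{\mathbf y}\|\mathbb Q_0)=n\log\frac1{1-a}\le2na\le B.$$

Fix $j$ and $N$ with $n_j-d<N\le n_j$. Call a bit *clean* if it is zero in all $N$ scenarios. Some $\xi_{j,i}$ is clean with probability at least $1-1/e$. The probability that some $\xi_{j',i}$ with $j'<j$ is clean is at most
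$$\sum_{l=1}^{j-1}2(1-v)^{N-n_{j-l}}\le2\sum_{l\ge1}e^{-6\kappa dvl}\le2\sum_{l\ge1}e^{-6l}<0.005.$$
Let $C$ be the event that the first of these things happens and the second does not. Its probability is at least $0.62$.

Let $G_y$ be the event that $C$ occurs and $\omega_{j,y}$ is the only clean $\omega$-bit of stage $j$. The events $G_y$ are disjoint, and on $G_y$ the decision has the form $(j,i,y)$. With $x=(1-a)^N\le1/2$, we have $k_j-1\le1/x$. Therefore
$$\mathbb P_{\mathbf y}^N(G_{y_j})\ge0.62\,(1-x)^{1/x}\ge0.155.\tag{10}$$
On this event the risk under $\mathbb P_{\mathbf y}$ equals $v$.

Now hold fixed all components of $\mathbf y$ except $y_j$. Let $\mathbb P'$ be the distribution with these same bits set to zero, but none in stage $j$. Under $\mathbb P'$, the risk on each $G_y$ is $1-(1-v)(1-a)>a$. Validity under $\mathbb P'$ gives
$$\sum_y(\mathbb P')^N(G_y\cap\{\hat\epsilon_N\le a\})\le\beta.$$
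On $G_{y_j}$, the likelihood ratio of $\mathbb P_{\mathbf y}^N$ to $(\mathbb P')^N$ is $(1-a)^{-N}$. It follows that
$$\frac1{k_j}\sum_{y_j}\mathbb P_{\mathbf y}^N(G_{y_j}\cap\{\hat\epsilon_N\le a\})\le(1-a)^{-d}\beta\le e^{2ad}\beta=\frac1{16}.\tag{11}$$

Choose $\mathbf y$ uniformly at random. By (10) and (11), with probability at least $1/12$ we have both $V_N=v$ and $\hat\epsilon_N>a$. On that event, $\hat\epsilon_N-\kappa V_N\ge a/2$.

This holds for $nd\ge W/(14\kappa)$ different sample sizes, all at most $W$. Hence, for some $\mathbf y$, the average excess is at least
$$\frac a{336\,\kappa}\ge\frac1{1344\,\kappa}\sqrt{\frac{B\Lambda}W}\ge\frac1{2000\,\kappa}\sqrt{\frac{B\log(1/\beta)}W}.\qquad\square$$

**Remark 1.** No analogue of (4) holds at a prescribed $N$. Take the first-suitable-decision rule on $2^N$ fair bits, with law $\mathbb Q_0$. Let $\mathbb P_y$ set bit $y$ to zero, so that $D(\mathbb P_y\|\mathbb Q_0)=\log2$. The event $G_y$ that only bit $y$ is clean has $\mathbb P_y^N$-probability at least $1/4$. Moreover,
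$$2^{-N}\sum_y\mathbb P_y^N(G_y\cap\{\hat\epsilon_N<1/2\})=\sum_y\mathbb Q_0^N(G_y\cap\{\hat\epsilon_N<1/2\})\le\beta.$$
For some $y$, therefore, $V_N=0$ and $\hat\epsilon_N\ge1/2$ with probability at least $1/4-\beta$. □

## 5. PROOF OF THEOREM 4

*Proof of (a).* Choose $q\in(1/2,2/3)$ with $1-q/2>2c/3$, which is possible because $c<9/8$. Put $k=\lfloor qN\rfloor$.

A scenario consists of bits $\omega_y$ and $\xi_{y,i}$, for $y,i\in\mathbb N$. Under $\mathbb Q$ they are independent, with parameters $2/3$ and $1/2$ respectively. Call a pair $(y,i)$, $i\le2^k$, *alive* if no observed scenario has $\omega_y=\xi_{y,i}=1$. Call $y$ alive if one of its pairs is.

The decision consists of the lexicographically first alive pair $(y,i)$, together with the number of observed scenarios having $\omega_y=0$. It is suitable for a scenario exactly when $\omega_y=1$ and $\xi_{y,i}=0$. If no pair is alive, the default is chosen.

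These maps are consistent. Appending suitable scenarios changes neither the first alive pair nor the count. An unsuitable scenario either kills that pair or increases its count. Under $\mathbb Q$, the risk is $2/3$ almost surely.

Let $\mathbb P_y$ differ from $\mathbb Q$ only in that $\omega_y$ has parameter $q$. Under $\mathbb P_y$, every decision with first component $y$ has risk $1-q/2$. If $n_y$ counts the observed scenarios with $\omega_y=1$, then
$$\frac{d\mathbb Q^N}{d\mathbb P_y^N}=A\,r^{\,n_y-k},\qquad r=\frac{2(1-q)}q\in(1,2),$$
where $A>0$ does not depend on $y$.

By Stirling's formula, there are $c_1,c_2>0$, depending only on $q$, such that the Binomial$(N,q)$ point probabilities are all at most $c_2/\sqrt N$, and the one at $k$ is at least $c_1/\sqrt N$. In particular, $A\le\sqrt N/c_1$.

Given $n_y$, the index $y$ is alive with probability at most $2^{k-n_y}$. When $n_y=k$, it is alive with probability at least $1/2$. Hence, for any integer $x\ge0$,
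$$\mathbb Q^N\{y\text{ alive}\}\ge\frac{c_1A}{2\sqrt N},\qquad\mathbb Q^N\{y\text{ alive},\ n_y>k+x\}\le\frac{c_2A}{\sqrt N}\sum_{l>x}(r/2)^l.\tag{12}$$
Validity under $\mathbb P_y$ gives
$$\mathbb Q^N\{y\text{ is selected},\ n_y\le k+x,\ \hat\epsilon_N<1-q/2\}\le A\,r^x\beta_N.\tag{13}$$

For $h>0$, let $Y=\lceil h\sqrt N/A\rceil$, so that $YA\le(h+1/c_1)\sqrt N$. Different indices $y$ are alive independently under $\mathbb Q^N$. By the first bound in (12), none of the first $Y$ is alive with probability at most $e^{-c_1h/2}$. Summing the second bound in (12), and (13), over $y\le Y$, we obtain
$$\mathbb Q^N\{\hat\epsilon_N<1-q/2\}\le e^{-c_1h/2}+\Big(h+\frac1{c_1}\Big)\Big(c_2\sum_{l>x}(r/2)^l+r^x\sqrt N\,\beta_N\Big).$$
Let $N\to\infty$, then $x\to\infty$, and then $h\to\infty$. The probability on the left tends to zero. Since $cV_N=2c/3<1-q/2$, the claim follows. □

*Proof of (b).* Under $\mathbb Q$, let a scenario be an infinite string of independent Bernoulli($\alpha$) bits. The decision consists of the set of observed scenarios and the first position $y$ at which all of them equal one. It is suitable for $\delta$ if $\delta$ has been observed or if its bit $y$ is zero. When no such position exists, the default is chosen.

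Properties (i) and (iii) hold, and the decision is suitable for all observed scenarios. Since $\mathbb Q$ has no atoms, the risk is $\alpha$ almost surely.

Let $\mathbb P_y$ set bit $y$ to one. Under $\mathbb P_y$, a decision with position $y$ has risk one. Therefore
$$\mathbb Q^N\{y\text{ is selected},\ \hat\epsilon_N<1\}=\alpha^N\,\mathbb P_y^N\{y\text{ is selected},\ \hat\epsilon_N<1\}\le\alpha^N\beta.$$
Sum over $y\le Y=\lceil\alpha^{-N}\log(1/\beta)\rceil$. The sum is at most $\beta(1+\log(1/\beta))$. The selected position exceeds $Y$ with probability $(1-\alpha^N)^Y\le\beta$, and this concludes the proof. □
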